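# Sharp Limits of Blockwise Low-Rank Projection for Large-Scale Ill-posed Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Krylov-projected methods `RIGKT` and `RIAT` of Verma, Bajpai and Giri reduce each of the $q$ equations of an ill-posed system to rank $l$, once and separately, and then iterate on the reduced system. We determine the best accuracy that this design permits. Each block may choose any subspace of its row space of dimension at most $l$, using its own operator and data. The reconstruction may be any element of the sum of these subspaces. The error is the worst case over systems with $q\ge2$ blocks whose singular values are bounded by a given sequence $(\sigma_j)$, and over solutions with a Hölder source condition of order $\mu$. Up to constant factors in the error and in $l$, the minimax error at noise level $\delta\le1$ is
$$
\delta^{\frac{\mu}{\mu+1}}+\min\Big\{1,\Big(\frac1l\sum_{j=l+1}^{l+q^pl}\sigma_j^{2p}\Big)^{\frac1{2p}}\Big\}^{\min\{\mu,2\}},
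$$
where $p=1$ for deterministic and $p=2$ for randomized choices of the subspaces. Thus the projection error saturates at $\mu=2$. The rank can be chosen independently of $q$ exactly when $\sum\sigma_j^2<\infty$ in the deterministic case, and exactly when $\sum\sigma_j^4<\infty$ in the randomized case. For the class with the singular value decay of planar tomography, the rank per block must grow like $q$ and $\log q$, respectively. Both lower bounds extend to arbitrary solvers of the reduced system if the subspaces are chosen in a coordinate-free way. The randomized bound also holds for every compression of each block to $l$ bits per unknown.

## 1. Introduction

We consider discretized linear ill-posed systems
$$
T_iu=v_i,\qquad i=1,\dots,q, \tag{1.1}
$$
with real matrices $T_i$ acting on $\mathbb R^n$. We write $T$ for the stacked matrix, $A_i=T_i^*T_i$ and $A=T^*T=\sum_iA_i$. The exact data are $v_i=T_iu^\dagger$, and the observed data satisfy
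$$
\sum_{i=1}^q\|v_i^\delta-v_i\|^2\le\delta^2. \tag{1.2}
$$
Under the source condition
$$
u^\dagger=A^{\mu/2}w,\qquad \|w\|\le1,\quad \mu>0, \tag{1.3}
$$
the best possible error is of order $\delta^{\mu/(\mu+1)}$. Regularization within the span of the first $l$ right singular vectors of $T$ adds an error of order $\sigma_{l+1}(T)^\mu$, for every $\mu$; see [2].

For large systems one prefers to work with a single block at a time. Verma, Bajpai and Giri [15] recently combined a randomized form of the iterated Tikhonov method of [7] with blockwise dimension reduction. For each $i$ they run $l$ Golub–Kahan steps (`RIGKT`) or Arnoldi steps (`RIAT`) on the pair $(T_i,v_i^\delta)$. This gives a Krylov space $E_i$ and the matrix $T_i^l=T_iP_{E_i}$, where $P_E$ denotes the orthogonal projection onto $E$. Their basic update is
$$
\begin{cases}
u_k=\arg\min_u\{\mathfrak f(u)-\langle\zeta_k,u\rangle\},\\
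\zeta_{k+1}=\zeta_k-t_k\,T_{i_k}^{l*}(\gamma_kI+T_{i_k}^lT_{i_k}^{l*})^{-1}(T_{i_k}^lu_k-v_{i_k}^\delta),
\end{cases} \tag{1.4}
$$
with $\zeta_0=0$, random indices $i_k$ and a strongly convex penalty $\mathfrak f$.

The convergence theorems of [15] concern the $\mathfrak f$-minimizing solution of the *projected* system, which is assumed solvable. They do not estimate its distance from $u^\dagger$. For a single equation, error estimates in terms of the approximation error of the operator are given in [1, 13]. The classical estimate of Plato and Vainikko [11] for projection in the data space contains this error to the power $\min\{\mu,2\}$. These are upper bounds, and they leave open whether a better, data-dependent choice of subspace could do more. For $q=1$ it can, since the line through a good regularized solution is a sufficient subspace.

For $q\ge2$, each block must choose its subspace without seeing the other blocks. We ask how small the error can be under this restriction, if the Krylov spaces, the step sizes and the stopping rule in (1.4) may all be replaced by the best possible ones.

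The closest earlier results come from distributed matrix sketching.

- Frequent Directions [3] approximates $A$ deterministically, with an error governed by the tail of $\sum\sigma_j^2$.
- Huang, Lin, Zhang and Zhang [6] separate deterministic from randomized protocols for errors measured against the Frobenius norm of $T$. We borrow their idea of sampling local singular vectors according to the fourth powers of the singular values.
- Price and Xun [12], extending a bound of Li and Woodruff [8] for linear sketches, show that a mergeable summary needs $\Omega(n^2/R^2)$ bits to find a leading eigenvector with spectral ratio $R$. They also prove a lower bound for high accuracy. We borrow their idea of hiding one common direction in all blocks.

The example of [12] for mergeable summaries has a single spike above a tail with one scale. A formula that is sharp for every spectrum requires blocks of many different sizes at once. Tail sums and square summability play a similar role in the theory of random information [5].

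### 1.1. Contributions

The following statements refer to the worst-case setting of Section 2.3.

- We find the minimax error of blockwise methods for every singular value bound, every $q\ge2$ and every $\mu>0$, up to constant factors in the error and the rank (Theorem 4.3). To our knowledge no such characterization was known.
- The exponent $\min\{\mu,2\}$ cannot be improved by any local use of the data, even with two blocks.
- Convergence uniformly in $q$ is governed by the Hilbert–Schmidt condition for deterministic rules, and by the Schatten $4$-condition for randomized rules (Corollary 6.1). The decay $j^{-1/4}$ of planar tomography just fails the second condition.
- The lower bounds extend to arbitrary solvers, and hence to arbitrary penalties, for coordinate-free rules (Theorem 5.1). The randomized bound extends to arbitrary local compression with finite storage (Theorem 5.2).

### 1.2. Organization

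Section 2 collects tools and defines the class of methods. Section 3 gives two methods that attain the bounds. Section 4 proves the lower bounds and the main theorem, and Section 5 treats general solvers. Section 6 discusses the consequences for imaging. Section 7 lists open questions.

## 2. Preliminaries

### 2.1. Tools from matrix analysis

The eigenvalues $\lambda_j(B)$ of a positive semidefinite matrix are listed in nonincreasing order and continued by zeros. We use Cauchy interlacing and Weyl's inequality $|\lambda_j(B)-\lambda_j(B_0)|\le\|B-B_0\|$. We also use the Davis–Kahan bound [16]: if $g=\lambda_1(B_0)-\lambda_2(B_0)>0$, then leading unit eigenvectors of $B$ and $B_0$ can be chosen within distance $3\|B-B_0\|/g$.

**Lemma 2.1.** *Let $A_1,\dots,A_q$ be positive semidefinite with sum $A$. For $p\in\{1,2\}$ and integers $r,k\ge1$,*
$$
\sum_{i=1}^q\sum_{j=1}^k\lambda_{r+j}(A_i)^p\le\sum_{j=1}^{qk}\lambda_{r+j}(A)^p .
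$$

*Proof.* We may assume $n>r$. Let $Q$ project onto the orthogonal complement of $r$ leading eigenvectors of $A$, and put $B_i=QA_iQ$. By interlacing, $\lambda_{r+j}(A_i)\le\lambda_j(B_i)$.

Take $\min\{k,n\}$ leading eigenvectors of each $B_i$, and let $P$ project onto their joint span. Then $\operatorname{rank}P\le qk$, and $\lambda_j(PB_iP)=\lambda_j(B_i)$ for $j\le k$. A product of two positive semidefinite matrices has nonnegative trace. Hence the left-hand side is at most
$$
\sum_i\operatorname{tr}\big[(PB_iP)^p\big]\le\operatorname{tr}\big[(PQAQP)^p\big]\le\sum_{j=1}^{qk}\lambda_j(QAQ)^p .
$$
Finally, $\lambda_j(QAQ)=\lambda_{r+j}(A)$. ∎

### 2.2. Tools from probability

The first tool is concentration of Haar measure; see [4] and [9, Chapter 5].

**Proposition 2.1.** *Let $\rho,\xi,\tau>0$. For all sufficiently large $N$, every Borel set in $SO(N)$ of Haar measure at least $\rho$ has a $\xi$-neighborhood, in the Frobenius norm, of measure greater than $1-\tau$.*

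The second says that a random orthogonal matrix has no short approximate description.

**Lemma 2.2.** *Let $Z$ be Haar distributed on $O(N)$. Let $\hat Z$ be a measurable function of $Z$ with at most $2^D$ values, each of squared Frobenius norm at most $N$. If $D\le N^2/70$, then $\mathbb E\|\hat Z-Z\|_F^2\ge N/2$.*

*Proof.* Write a standard Gaussian $N\times N$ matrix in polar form, $\Gamma=Z|\Gamma|$. The factors are independent, $Z$ is Haar distributed, and $\mathbb E|\Gamma|=gI$ for some $g>0$. Since $\mathbb E\operatorname{tr}|\Gamma|^4=N^2(2N+1)\le3N^3$, Hölder's inequality gives
$$
N^2=\mathbb E\operatorname{tr}|\Gamma|^2\le(Ng)^{2/3}(3N^3)^{1/3}.
$$
Thus $g^2\ge N/3$. As $Z=\mathbb E[\Gamma\mid Z]/g$, Jensen's inequality yields $\mathbb Ee^{\tau\langle Y,Z\rangle}\le e^{3\tau^2/2}$ whenever $\|Y\|_F^2\le N$.

Summing over the values $Y$ of $\hat Z$ and using Jensen's inequality again, we obtain
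$$
\mathbb E\langle\hat Z,Z\rangle\le\inf_{\tau>0}\Big(\frac{D\ln2}{\tau}+\frac{3\tau}2\Big)=\sqrt{6D\ln2}\le\frac N4 .
$$
Now use $\|\hat Z-Z\|_F^2\ge N-2\langle\hat Z,Z\rangle$. ∎

### 2.3. Formulation of the problem

Fix $q\ge2$, $\mu>0$ and a sequence
$$
1=\sigma_1=\sigma_2=\sigma_3\ge\sigma_4\ge\cdots,\qquad \sigma_j>0 .
$$
This is a normalization, since every positive nonincreasing sequence lies between two constant multiples of such a sequence. Put $a_j=\sigma_j^2$ and $\bar\mu=\min\{\mu,2\}$.

Let $\mathcal P$ be the class of all pairs $(T,u^\dagger)$ with $q$ blocks, in any finite dimensions, that satisfy (1.3) and
$$
\lambda_j(A)\le a_j\quad\text{for all }j. \tag{2.1}
$$
To verify (2.1), it suffices to list the nonzero eigenvalues of $A$ in some order so that the $j$-th is at most $a_j$.

*Local rules of rank $l$* are measurable maps
$$
E_i=E_i(T_i,v_i^\delta,\omega),\qquad i=1,\dots,q,
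$$
whose values are subspaces of $\mathbb R^n$ of dimension at most $l$. The random seed $\omega$ is shared by all blocks and is independent of the problem and the noise. The rules may depend on $i,q,\mu,\delta$ and $(\sigma_j)$, and their cost is unrestricted. They are *deterministic* if they ignore $\omega$.

A *blockwise method* consists of local rules and an output $\hat u$ such that

- **(R)** $E_i\subset\operatorname{Ran}T_i^*$ for every $i$;
- **(S)** $\hat u\in W:=E_1+\dots+E_q$.

Subject to (S), the output may depend on $\omega$ and on the entire unreduced system. In particular, a method with deterministic rules may still select its equations at random.

Define the minimax error
$$
e_p(l,q,\delta)=\inf\ \sup\ \big(\mathbb E\|\hat u-u^\dagger\|^2\big)^{1/2}.
$$
The supremum is over $\mathcal P$ and all data satisfying (1.2). The infimum is over blockwise methods of rank $l$, with deterministic rules if $p=1$ and arbitrary rules if $p=2$. We compare it with
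$$
\Lambda_p(r)=\Big(\frac1r\sum_{j=r+1}^{r+q^pr}\sigma_j^{2p}\Big)^{\frac1{2p}},\qquad \varepsilon_p(r)=\min\{1,\Lambda_p(r)\}.
$$
Both are nonincreasing in $r$, because
$$
\Lambda_p(r)^{2p}=\int_1^{1+q^p}\sigma_{\lceil rx\rceil}^{2p}\,dx. \tag{2.2}
$$

A *test problem* is a member of $\mathcal P$ with symmetric positive semidefinite $n\times n$ blocks and exact data. It is admissible at every noise level.

**Remark 2.1.** For $\mathfrak f=\frac12\|\cdot\|^2$, `RIGKT` with any stopping rule is a blockwise method with deterministic rules. If the Krylov process breaks down, we keep the space built so far, which is $\{0\}$ for zero data. For the same penalty, `RIAT` satisfies (S). It also satisfies (R) for symmetric blocks with data in their range, which is all that our lower bounds use.

## 3. The proposed methods

The following algorithm keeps at most $2r$ linear combinations of the equations in each block. It then applies iterated Tikhonov regularization to the weighted equations.

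> **Algorithm 1.** Input: $p\in\{1,2\}$, integers $r,K\ge1$, and $\gamma>0$.
>
> 1. For each $i$, put $\lambda_{ij}=\lambda_j(A_i)$. For $\lambda_{ij}>0$, let $\psi_{ij}$ be corresponding orthonormal eigenvectors. Terms with $\lambda_{ij}=0$ are omitted below.
> 2. If $p=1$, set $d_{ij}=1$ for $j\le2r$.
> 3. If $p=2$, set $d_{ij}=1$ for $j\le r$, and put $\Phi_i=\sum_{j=r+1}^{r+qr}\lambda_{ij}^2$. If $\Phi_i>0$, draw $r$ indices from $\{r+1,\dots,r+qr\}$ with probabilities $\pi_{ij}=\lambda_{ij}^2/\Phi_i$. All draws in all blocks are independent. For an index drawn $N_{ij}\ge1$ times, set $d_{ij}=N_{ij}/(r\pi_{ij})$.
> 4. Set all other weights to zero, and put
> $$E_i=\operatorname{span}\{\psi_{ij}:d_{ij}>0\},\quad \hat A=\sum_{i,j}d_{ij}\lambda_{ij}\psi_{ij}\psi_{ij}^*,\quad \hat b=\sum_{i,j}d_{ij}\langle v_i^\delta,T_i\psi_{ij}\rangle\psi_{ij}.$$
> 5. Starting from $u_0=0$, compute $u_{k+1}=u_k-(\gamma I+\hat A)^{-1}(\hat Au_k-\hat b)$. Output $u_K$.

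Since $\hat b\in W=\operatorname{Ran}\hat A$, this is a blockwise method of rank $2r$.

**Lemma 3.1.** *Assume (2.1). For every fixed $y\in\mathbb R^n$,*
$$
\mathbb E\|(\hat A-A)y\|^2\le2\Lambda_p(r)^4\|y\|^2 .
$$

*Proof.* For $p=1$, Lemma 2.1 with $k=r$ gives
$$
\|A-\hat A\|\le\sum_i\lambda_{i,2r+1}\le\frac1r\sum_i\sum_{j=1}^r\lambda_{i,r+j}\le\Lambda_1(r)^2 .
$$
For $p=2$, Lemma 2.1 with $k=qr$ gives $\sum_i\Phi_i\le r\Lambda_2(r)^4$. Since $\mathbb Ed_{ij}=1$ for $j\le r+qr$,
$$
\|A-\mathbb E\hat A\|\le\sum_i\lambda_{i,r+qr+1}\le\sum_i\Big(\frac{\Phi_i}{qr}\Big)^{1/2}\le\Big(\frac1r\sum_i\Phi_i\Big)^{1/2}\le\Lambda_2(r)^2 .
$$
One draw in block $i$ contributes to $\hat Ay$ a vector with second moment
$$
\sum_{j=r+1}^{r+qr}\frac{\lambda_{ij}^2}{r^2\pi_{ij}}\langle y,\psi_{ij}\rangle^2\le\frac{\Phi_i}{r^2}\|y\|^2 .
$$
By independence, $\mathbb E\|(\hat A-\mathbb E\hat A)y\|^2\le\Lambda_2(r)^4\|y\|^2$. Adding the squared bias completes the proof. ∎

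**Theorem 3.1.** *Let $\Lambda=\Lambda_p(r)\le1$, $K=\lceil\mu/2\rceil$ and $\gamma=\max\{\Lambda^2,\delta^{2/(\mu+1)}\}$. For every problem in $\mathcal P$ and all data satisfying (1.2), Algorithm 1 satisfies*
$$
\big(\mathbb E\|u_K-u^\dagger\|^2\big)^{1/2}\le3K\big(\delta^{\frac\mu{\mu+1}}+\Lambda^{\bar\mu}\big).
$$

*Proof.* Let $\hat T$ have the rows $(d_{ij}\lambda_{ij})^{1/2}\psi_{ij}^*$, and put
$$
\hat e_{ij}=d_{ij}^{1/2}\langle v_i^\delta-v_i,\lambda_{ij}^{-1/2}T_i\psi_{ij}\rangle .
$$
Then $\hat A=\hat T^*\hat T$ and $\hat b=\hat Au^\dagger+\hat T^*\hat e$. Bessel's inequality and $\mathbb Ed_{ij}\le1$ give $\mathbb E\|\hat e\|^2\le\delta^2$.

Put $R=\gamma(\gamma I+A)^{-1}$ and $\hat R=\gamma(\gamma I+\hat A)^{-1}$. Both are contractions, and
$$
u_K-u^\dagger=-\hat R^Ku^\dagger+\sum_{k=0}^{K-1}\hat R^k(\gamma I+\hat A)^{-1}\hat T^*\hat e .
$$
The sum has norm at most $K\|\hat e\|/(2\sqrt\gamma)$. The resolvent identity gives
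$$
\hat R^K-R^K=\frac1\gamma\sum_{k=1}^K\hat R^{K-k+1}(A-\hat A)R^k .
$$
By (1.3) and $\|A\|\le1$, we have $\|R^Ku^\dagger\|\le\gamma^{\mu/2}$ and $\|R^ku^\dagger\|\le\gamma^{\bar\mu/2}$ for $k\ge1$. The vectors $R^ku^\dagger$ are not random, so Lemma 3.1 applies to them. Therefore
$$
\big(\mathbb E\|u_K-u^\dagger\|^2\big)^{1/2}\le\gamma^{\mu/2}+\sqrt2\,K\Lambda^2\gamma^{\bar\mu/2-1}+\frac{K\delta}{2\sqrt\gamma}.
$$
The three terms are at most $\Lambda^{\bar\mu}+\delta^{\mu/(\mu+1)}$, $\sqrt2K\Lambda^{\bar\mu}$ and $\frac K2\delta^{\mu/(\mu+1)}$, respectively. ∎

**Remark 3.1.** The same subspaces serve general penalties. Assume (2.1), and suppose that $\zeta=T^*w$ with $\|w\|\le1$ satisfies
$$
\mathfrak f(u)\ge\mathfrak f(u^\dagger)+\langle\zeta,u-u^\dagger\rangle+\nu\|u-u^\dagger\|^2\quad\text{for all }u,
$$
where $\nu>0$. For exact data, the retained equations say that $u-u^\dagger\perp W$. Their $\mathfrak f$-minimizing solution $u_W$ has $\mathfrak f(u_W)\le\mathfrak f(u^\dagger)$, so $\nu\|u_W-u^\dagger\|\le\operatorname{dist}(\zeta,W)$. Here $W$ does not depend on the data. Applying Theorem 3.1 to $\zeta$ with $\mu=1$ and $\delta=0$, or using $\|\zeta\|\le1$, gives $(\mathbb E\|u_W-u^\dagger\|^2)^{1/2}\le3\varepsilon_p(r)/\nu$.

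## 4. Lower bound analysis

In all our examples, blocks $2,\dots,q$ have zero data. The nonzero ones observe a common direction weakly, and each observes many other directions equally strongly. Together they give the common direction a weight $\eta$. The first block carries the data, but these do not determine $u^\dagger$ unless the common direction is known.

We proceed in three steps:

- construct the first block and the solution in dimension three;
- hide the common direction from deterministic rules by concentration of measure;
- hide it from randomized rules by counting dimensions in a finite plane.

Throughout, $c_\mu=2^{-\mu/2}/9$.

### 4.1. A three-dimensional system

**Lemma 4.1.** *Let $0<\eta\le1/2$. There are a positive semidefinite $M\in\mathbb R^{3\times3}$, unit vectors $\phi,z$ and a vector $u$ such that $G=M+\eta\phi\phi^*$ is positive definite, $\|G\|\le1$, and*
$$
Mz=0,\qquad\langle u,\phi\rangle=0,\qquad\|G^{-\mu/2}u\|\le1,\qquad\beta:=\langle u,z\rangle\ge c_\mu\eta^{\bar\mu/2}.
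$$

*Proof.* Define $t$ by $1/t=3/\eta-3$, so that $\eta/3\le t\le1/3$. Put
$$
G=\operatorname{diag}(1,\tfrac12,t),\qquad\phi=\frac{(1,1,1)}{\sqrt3},\qquad z=\frac{(t,2t,1)}{\sqrt{1+5t^2}},\qquad M=G-\eta\phi\phi^* .
$$
Then $\langle G^{-1}\phi,\phi\rangle=1/\eta$. By the Cauchy–Schwarz inequality, $\eta\langle\phi,y\rangle^2\le\langle Gy,y\rangle$ for all $y$, so $M$ is positive semidefinite. Also $MG^{-1}\phi=0$, and $z$ is parallel to $G^{-1}\phi$.

If $\mu\le2$, take $u=t^{\mu/2}(-1,0,1)/\sqrt2$. Since $\sqrt{2+10t^2}\le2$,
$$
\beta\ge t^{\mu/2}(1-t)/2\ge\eta^{\mu/2}/9 .
$$
If $\mu>2$, take $u=2^{-\mu/2}(-1,1,0)/\sqrt2$. Then $\beta\ge2^{-\mu/2}t/2\ge2^{-\mu/2}\eta/6$. In both cases $u\perp\phi$ and $\|G^{-\mu/2}u\|\le1$. ∎

The second case explains the saturation. The solution lies in the span of the two leading eigenvectors of $G$. It nevertheless has a component of order $\eta$ in the kernel of $M$.

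### 4.2. Deterministic rules

**Theorem 4.1.** *For any deterministic local rules of rank $l\ge1$ satisfying (R), there is a test problem with*
$$
\operatorname{dist}(u^\dagger,W)\ge\frac{c_\mu}{32}\,\varepsilon_1(l+2)^{\bar\mu}.
$$

*Proof.* **Step 1: the weights.** Put $\bar a=\sum_{i=2}^qa_{3+(i-1)l}$. With $r=l+2$,
$$
\Lambda_1(r)^2\le\sum_{i=1}^qa_{ir+1}\le2\sum_{i=1}^{q-1}a_{ir+1}\le2\bar a .
$$
For $i\ge2$ let $\kappa_i=\theta a_{3+(i-1)l}$, where $\theta\in(0,1/4]$ is chosen so that
$$
\eta_0:=\sum_{i=2}^q\kappa_i=\tfrac14\min\{1,\bar a\}\ge\tfrac18\varepsilon_1(l+2)^2 .
$$
Let $\xi>0$ be small. All conditions on $\xi$ below depend only on $q$, $l$ and $(\sigma_j)$. The dimension $N$ is chosen afterwards.

**Step 2: blocks $2,\dots,q$.** Work in $\mathbb R^n=\mathbb R^N\oplus\mathbb R^2$. Choose a unit vector $e\in\mathbb R^N$ and subspaces $S_2,\dots,S_q\subset\mathbb R^N$ of dimension $l+1$ that contain $e$, with the spaces $S_i\cap e^\perp$ mutually orthogonal. For $O\in SO(N)$, let $E_i(O)$ be the output of rule $i$ on the input $(\sqrt{\kappa_i}P_{OS_i},0)$. By (R), $E_i(O)\subset OS_i$. Define
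$$
\mathcal G_i=\{O\in SO(N):\|P_{E_i(O)}Oe\|\le\xi\}.
$$

Let $O$ be Haar distributed, and let $U$ be an independent uniform rotation of $S_i$ that fixes $S_i^\perp$. Then $OU$ is Haar distributed and $E_i(OU)=E_i(O)$. Given $O$, the vector $OUe$ is uniform on the unit sphere of $OS_i$. This sphere contains a vector orthogonal to $E_i(O)$. Hence the measure of $\mathcal G_i$ is at least that of a cap of Euclidean radius $\xi$ in the $l$-dimensional sphere. This bound does not depend on $N$ or on the rules.

By Proposition 2.1, for large $N$ the $\xi$-neighborhoods of $\mathcal G_2,\dots,\mathcal G_q$ have a common point $O$. Choose $O_i\in\mathcal G_i$ with $\|O_i-O\|\le\xi$. If $q=2$, take $O=O_2$. Set
$$
T_i=\sqrt{\kappa_i}P_{O_iS_i},\qquad E_i=E_i(O_i),\qquad B=\sum_{i=2}^qT_i^2,\qquad B_0=\sum_{i=2}^q\kappa_iP_{OS_i}.
$$
Then $\|B-B_0\|\le2\xi\eta_0\le\xi$.

The matrix $B_0$ has the eigenpair $(\eta_0,Oe)$. Its remaining nonzero eigenvalues are $\kappa_2,\dots,\kappa_q$, each repeated $l$ times. Thus $\lambda_{j+1}(B_0)\le a_{j+3}/4$ for $j\ge1$. Since $\operatorname{rank}B\le q(l+1)$ and all $a_j$ are positive, Weyl's inequality gives, for small $\xi$,
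$$
\eta:=\lambda_1(B)\in[\eta_0/2,\,1/2],\qquad\lambda_{j+1}(B)\le a_{j+3}\quad(j\ge1). \tag{4.1}
$$
Moreover, $B$ has a leading unit eigenvector $\varphi\in\mathbb R^N$ with $\|\varphi-Oe\|\le C\xi$, where $C$ is independent of $\xi$ and $N$. For $q\ge3$ this follows from the gap $\eta_0-\kappa_2>0$. For $q=2$ we have $B=B_0$ and take $\varphi=Oe$.

**Step 3: the retained spaces miss $\varphi$.** Let $x=\sum_{i\ge2}x_i$ with $x_i\in E_i$, and put $\varrho^2=\sum_{i\ge2}\|x_i\|^2$. The vectors
$$
x_i'=OO_i^*\big(x_i-\langle x_i,O_ie\rangle O_ie\big)\in O(S_i\cap e^\perp)
$$
are orthogonal to each other and to $Oe$. Since $O_i\in\mathcal G_i$, they satisfy $\|x_i-x_i'\|\le2\xi\|x_i\|$. Hence
$$
\|x\|\ge(1-2\xi-2\xi\sqrt q)\,\varrho,\qquad|\langle x,Oe\rangle|\le2\xi\sqrt q\,\varrho .
$$
For small $\xi$ it follows that
$$
|\langle x,\varphi\rangle|\le\tfrac12\|x\|\qquad\text{for all }x\in E_2+\dots+E_q. \tag{4.2}
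$$

**Step 4: the first block.** Apply Lemma 4.1 with this $\eta$. Let $J$ be an isometry from $\mathbb R^3$ onto $\operatorname{span}\{\varphi\}\oplus\mathbb R^2$ with $J\phi=\varphi$. Set $T_1=JM^{1/2}J^*$ and $u^\dagger=Ju$.

Since $u\perp\phi$, the vector $u^\dagger$ lies in the summand $\mathbb R^2$. Thus $T_iu^\dagger=0$ for $i\ge2$, and the rules do return the spaces of Step 2. Furthermore,
$$
A=JGJ^*+(B-\eta\varphi\varphi^*),
$$
and the two terms have orthogonal ranges. Lemma 4.1 and (4.1) therefore give (1.3) and (2.1).

Let $x_1\in E_1$, $x\in E_2+\dots+E_q$ and $d=\|u^\dagger-x_1-x\|$. By (R), $x_1\in\operatorname{Ran}J$ and $x_1\perp Jz$. The projection of $x$ onto $\operatorname{Ran}J$ is $\langle x,\varphi\rangle\varphi$. Projecting onto the orthogonal complement of $\operatorname{Ran}J$ and using (4.2) gives $d\ge\|x\|/2$. Testing against $Jz$ gives $d\ge\beta-\|x\|/2$. Hence $d\ge\beta/2$. The claim follows from $\eta\ge\varepsilon_1(l+2)^2/16$. ∎

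### 4.3. Randomized rules

We now build a family of $N$ problems in which the blocks together see far fewer than $N$ different inputs.

**Lemma 4.2.** *Let $L\ge8$ be a power of two. There are a set $\Omega$ of size $N$, a space $\mathbb R^n\supset\mathbb R^\Omega$ with $n\le2N\le q^4L^3$, and a number $\beta\ge\frac{c_\mu}8\varepsilon_2(2L)^{\bar\mu}$ with the following property. Every orthogonal matrix $Z$ on $\mathbb R^\Omega$, with columns $z_\iota$, determines test problems indexed by $\iota\in\Omega$ such that:*

1. *the solution $u_\iota^\dagger$ satisfies $\Pi u_\iota^\dagger=\beta z_\iota$, where $\Pi$ projects onto $\mathbb R^\Omega$;*
2. *the data do not depend on $Z$;*
3. *for each $i$, the input $(T_i,v_i)$ is constant on the cells of a partition of $\Omega$ that does not depend on $Z$, and these $q$ partitions have at most $6N/L$ cells in total.*

*Proof.* **Step 1: the block sizes.** Put $r=2L$, and define $\bar s\ge0$ by $2^{\bar s+1}\le q<2^{\bar s+2}$. For $0\le s\le\bar s$ let
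$$
b_s=2^sa_{4^sr},\qquad b=\Big(\sum_{s=0}^{\bar s}b_s^2\Big)^{1/2}.
$$
Grouping the indices into the intervals $(4^sr,4^{s+1}r]$ gives
$$
\frac1r\sum_{j=r+1}^{4^{\bar s+1}r}a_j^2\le3b^2 .
$$
This sum has $(4^{\bar s+1}-1)r\ge q^2r/4$ terms. By monotonicity $\Lambda_2(r)^4\le12b^2$, so $b\ge\Lambda_2(r)^2/4$.

Let $k_s$ be the least member of $\{1,2,4,\dots\}$ that is at least $2^sb_s/b$. Then $k_s\le2^s$ and $k_s\le\max\{1,2^{s+1}b_s/b\}$. Consequently
$$
\sum_sk_s\le q-1,\qquad\sum_s4^{-s}k_s^2\le\frac43+4=\frac{16}3,\qquad\sum_sk_sa_{4^sr}\ge b. \tag{4.3}
$$
For each $s$, assign level $s$ to $k_s$ of the indices $2,\dots,q$, using each index at most once. Call the assigned indices active. For an index $i$ of level $s$, put
$$
m_i=4^sL/k_s,\qquad\kappa_i=\theta a_{4^sr}.
$$
By (4.3), we can choose $\theta\in(0,1/2]$ so that
$$
\eta:=\sum_{i\text{ active}}\kappa_i=\tfrac12\min\{1,b\}\ge\tfrac18\varepsilon_2(r)^2 .
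$$
Take $M,G,\phi,z,u,\beta$ from Lemma 4.1. Then $\beta$ satisfies the stated bound.

**Step 2: the geometry.** Let $\mathbb F$ be the field with $F=4^{\bar s}L\ge q$ elements. Assign to each active $i$ a different line through the origin of $\mathbb F^2$. Since $m_i\le F$ is a power of two, this line contains an additive subgroup $H_i$ of order $m_i$. For $i\ne j$ we have $H_i\cap H_j=\{0\}$.

Put
$$
\Omega=\mathbb F^2\times\{1,\dots,4L\},\qquad\mathbb R^n=\mathbb R^\Omega\oplus\bigoplus_{x\in\mathbb F^2}\mathbb R^2 .
$$
Then $N=4LF^2$ and $n=N+2F^2\le2N\le q^4L^3$.

For $(x,h)\in\Omega$, define an isometry $J_{x,h}:\mathbb R^3\to\mathbb R^n$ as follows. It sends $z$ to $z_{x,h}$. It maps $z^\perp$ onto the $x$-th copy of $\mathbb R^2$, in a way that does not depend on $h$ or $Z$. Put $\phi_{x,h}=J_{x,h}\phi$. For fixed $h$, the ranges of the maps $J_{x,h}$ are mutually orthogonal.

**Step 3: the problems.** Problem $\iota=(x,h)$ is given by
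$$
u_\iota^\dagger=J_{x,h}u,\qquad T_1=J_{x,h}M^{1/2}J_{x,h}^*,\qquad T_i=\sqrt{\kappa_i}\sum_{y\in x+H_i}\phi_{y,h}\phi_{y,h}^*\quad(i\text{ active}).
$$
All other blocks are zero. The cosets $x+H_i$ meet only in $x$, so
$$
A=J_{x,h}GJ_{x,h}^*+\sum_{i\text{ active}}\kappa_i\sum_{y\in x+H_i,\ y\ne x}\phi_{y,h}\phi_{y,h}^*
$$
is an orthogonal decomposition. This gives (1.3).

List the three eigenvalues of $G$ first, and then the other nonzero eigenvalues by increasing level. An eigenvalue of level $s$ has position $j\le3+\frac43\,4^sL\le4^sr$. It is at most $a_{4^sr}\le a_j$, so (2.1) holds.

Property 1 is immediate. For $i\ge2$ we have $v_i=0$, because $u\perp\phi$. Since $\operatorname{Ran}M^{1/2}\subset z^\perp$, both $T_1$ and $v_1=J_{x,h}M^{1/2}u$ depend on $x$ alone. This proves property 2 and gives $F^2=N/(4L)$ cells for the first block.

The input of an active block depends only on $h$ and the coset $x+H_i$, which gives $N/m_i$ cells. The zero blocks contribute at most $q\le N/(4L)$ cells. By (4.3), $\sum_i1/m_i\le16/(3L)$. The total is at most $(\frac14+\frac{16}3+\frac14)N/L<6N/L$. ∎

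**Theorem 4.2.** *For any local rules of rank $l\ge1$, possibly randomized and not necessarily satisfying (R), there is a test problem of dimension $n\le q^4(24l)^3$ with*
$$
\big(\mathbb E\operatorname{dist}(u^\dagger,W)^2\big)^{1/2}\ge\frac{c_\mu}{12}\,\varepsilon_2(48l)^{\bar\mu}.
$$

*Proof.* Apply Lemma 4.2 with $Z=I$ and with $L$ the power of two in $[12l,24l)$. Fix $\omega$, and let $W_\iota$ be the space $W$ obtained on problem $\iota$. By property 3, the space $Y=\Pi\big(\sum_\iota W_\iota\big)$ has dimension at most $6lN/L\le N/2$. By property 1,
$$
\sum_\iota\operatorname{dist}(u_\iota^\dagger,W_\iota)^2\ge\beta^2\sum_\iota\operatorname{dist}(z_\iota,Y)^2=\beta^2(N-\dim Y)\ge\frac{\beta^2N}2 .
$$
Taking expectations, we find an index $\iota$ with $\mathbb E\operatorname{dist}(u_\iota^\dagger,W_\iota)^2\ge\beta^2/2$. Finally, $2L\le48l$ and $8\sqrt2<12$. ∎

### 4.4. The minimax error

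**Theorem 4.3.** *In the setting of Section 2.3, let $q\ge2$, $l\ge2$, $0\le\delta\le1$ and $p\in\{1,2\}$. Then*
$$
c\Big(\delta^{\frac\mu{\mu+1}}+\varepsilon_p(48l)^{\min\{\mu,2\}}\Big)\le e_p(l,q,\delta)\le C\Big(\delta^{\frac\mu{\mu+1}}+\varepsilon_p(\lfloor l/2\rfloor)^{\min\{\mu,2\}}\Big),
$$
*where $c,C>0$ depend only on $\mu$.*

*Proof.* For the upper bound take $r=\lfloor l/2\rfloor$. If $\Lambda_p(r)\le1$, use Theorem 3.1. Otherwise output zero, which has error at most one.

By (S), the error of a blockwise method is at least $\operatorname{dist}(u^\dagger,W)$. Theorems 4.1 and 4.2 therefore give $e_p\ge\frac{c_\mu}{32}\varepsilon_p(48l)^{\bar\mu}$.

For the noise term, take $n=1$, $T_1=\delta^{1/(\mu+1)}$ and all other blocks zero. Both solutions $u^\dagger=\pm\delta^{\mu/(\mu+1)}$ satisfy (1.3) and are compatible with the observed data $0$. Hence $e_p\ge\delta^{\mu/(\mu+1)}$. Averaging the two lower bounds completes the proof. ∎

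## 5. General solvers: framework and results

With a nonquadratic penalty, the iterates (1.4) may leave $W$. We now drop (S) and allow any solver that works from the reduced system. The error is still measured against the vector $u^\dagger$ that generated the data.

Some restriction on the rules is then needed, since a block could otherwise encode its whole matrix in the digits of one real number. We treat two restrictions.

For symmetric blocks, write the reduced system as $\mathcal C=(E_i,\,T_iP_{E_i},\,v_i)_{i\le q}$. For $O\in O(n)$, put
$$
O\mathcal C=(OE_i,\ OT_iP_{E_i}O^*,\ Ov_i)_{i\le q}.
$$
Call the rules *coordinate-free* if, for every $O$, the reduced system obtained from $(OT_iO^*,Ov_i)_{i\le q}$ has the same distribution as $O\mathcal C$. The Golub–Kahan and Arnoldi rules have this property. So do their variants with standard Gaussian starting vectors.

**Theorem 5.1.** *Consider coordinate-free local rules of rank $l$ that satisfy (R) for symmetric blocks with data in their range. Put $p=1$ if they are deterministic and $p=2$ otherwise. Let $\hat u$ be any measurable function of $\mathcal C$ and of an independent random seed. Then some test problem has*
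$$
\big(\mathbb E\|\hat u-u^\dagger\|^2\big)^{1/2}\ge\frac{c_\mu}{32}\,\varepsilon_p(144l)^{\bar\mu}.
$$

*Proof.* The spaces $E_i'=E_i+T_iE_i+\operatorname{span}\{v_i\}$ define local rules of rank $3l$. They satisfy (R) for symmetric blocks with data in their range. Put $W'=\sum_iE_i'$, and take the test problem that Theorem 4.1 or 4.2 provides for these rules.

Rotate this problem by an independent Haar matrix $O\in O(n)$. Every rotated problem is a test problem. Writing $\Psi$ for the solver, the mean-square error averaged over $O$ is
$$
\mathcal E=\mathbb E\|\Psi(O\mathcal C)-Ou^\dagger\|^2 .
$$
The reflection $\Theta=2P_{W'}-I$ is a function of $\mathcal C$ and satisfies $\Theta\mathcal C=\mathcal C$. Given $\mathcal C$, the matrix $O\Theta$ is Haar distributed. Hence also $\mathcal E=\mathbb E\|\Psi(O\mathcal C)-O\Theta u^\dagger\|^2$. Averaging the two expressions gives
$$
\mathcal E\ge\tfrac14\,\mathbb E\|u^\dagger-\Theta u^\dagger\|^2=\mathbb E\operatorname{dist}(u^\dagger,W')^2 .
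$$
Some rotation has mean-square error at least $\mathcal E$. ∎

The solver need not be coordinate-free. Theorem 5.1 therefore covers `RIGKT` and `RIAT` with the total variation penalty used in [15].

The second restriction limits storage and assumes neither (R), (S) nor any symmetry.

**Theorem 5.2.** *Suppose that block $i$ is replaced by a string of $l\cdot n$ bits, given by a measurable function of $(T_i,v_i,\omega)$. Let $\hat u$ be any measurable function of these strings, the data and $\omega$. Then some test problem has*
$$
\big(\mathbb E\|\hat u-u^\dagger\|^2\big)^{1/2}\ge\frac{c_\mu}{12}\,\varepsilon_2(4000l)^{\bar\mu}.
$$

*Proof.* Apply Lemma 4.2 with $L$ the power of two in $[1000l,2000l)$ and with $Z$ Haar distributed. Fix $\omega$. By property 3, the strings for all $N$ problems are determined by a table of
$$
D\le l\,n\cdot\frac{6N}L\le\frac{12N^2}{1000}<\frac{N^2}{70}
$$
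bits. By property 2, this table determines all the outputs $\hat u_\iota$.

Let $\hat z_\iota$ be the point of the unit ball nearest to $\beta^{-1}\Pi\hat u_\iota$, and let $\hat Z$ have these columns. Property 1 gives $\|\hat u_\iota-u_\iota^\dagger\|\ge\beta\|\hat z_\iota-z_\iota\|$. By Lemma 2.2,
$$
\mathbb E_Z\sum_\iota\|\hat u_\iota-u_\iota^\dagger\|^2\ge\beta^2\,\mathbb E_Z\|\hat Z-Z\|_F^2\ge\frac{\beta^2N}2 .
$$
After averaging over $\omega$, some pair $(Z,\iota)$ has mean-square error at least $\beta^2/2$. ∎

A rank-$l$ factorization of an $n\times n$ block, stored at a fixed word length, uses $O(l)$ bits per unknown. Theorem 5.2 thus covers every such implementation.

## 6. Applications and discussions

**Corollary 6.1.** *One has $\lim_{l\to\infty}\sup_{q\ge2}e_p(l,q,0)=0$ if and only if $\sum_j\sigma_j^{2p}<\infty$. If the series diverges, then $\sup_qe_p(l,q,0)\ge c$ for every $l\ge2$, with $c>0$ depending only on $\mu$.*

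*Proof.* We have $\sup_q\Lambda_p(r)^{2p}=r^{-1}\sum_{j>r}\sigma_j^{2p}$. Apply Theorem 4.3. ∎

**Corollary 6.2.** *Let $\sigma_j=\min\{1,(3/j)^\alpha\}$ with $\alpha>0$. For $q,l\ge2$ and $0\le\delta\le1$,*
$$
e_p(l,q,\delta)\asymp\delta^{\frac\mu{\mu+1}}+\min\Big\{1,\frac{K_p(q)}l\Big\}^{\alpha\min\{\mu,2\}}.
$$
*The constants depend only on $\alpha$ and $\mu$, and $K_p(q)$ is given by the following table.*

| Decay | Deterministic, $K_1(q)$ | Randomized, $K_2(q)$ |
|---|---|---|
| $\alpha>1/2$ | $1$ | $1$ |
| $\alpha=1/2$ | $\log q$ | $1$ |
| $1/4<\alpha<1/2$ | $q^{1/(2\alpha)-1}$ | $1$ |
| $\alpha=1/4$ | $q$ | $\log q$ |
| $\alpha<1/4$ | $q^{1/(2\alpha)-1}$ | $q^{1/(2\alpha)-2}$ |

*Proof.* By (2.2),
$$
\Lambda_p(r)^{2p}\asymp r^{-2p\alpha}\int_1^{1+q^p}x^{-2p\alpha}\,dx\asymp\big(K_p(q)/r\big)^{2p\alpha}.
$$
Apply Theorem 4.3. ∎

For small $\delta$, the rank that is necessary and sufficient for the optimal order $\delta^{\mu/(\mu+1)}$ is therefore
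$$
l\asymp K_p(q)\,\delta^{-\frac{\max\{1,\mu/2\}}{\alpha(\mu+1)}} .
$$
A truncated singular value decomposition of the whole system needs only $l\asymp\delta^{-1/(\alpha(\mu+1))}$. That exponent decreases as the solution becomes smoother. For blockwise methods it increases again beyond $\mu=2$.

### 6.1. X-ray CT

With the usual weight in the data space, the Radon transform on the unit disc has singular values proportional to $(m+1)^{-1/2}$, with multiplicity $m+1$ for $m\ge0$; see [10, 14]. This is the case $\alpha=1/4$.

Over the class with this decay, deterministic rules need a rank per block proportional to the number of blocks. Their total rank $ql$ therefore grows like $q^2$ at a fixed small error. Randomized rules reduce the factor per block from $q$ to $\log q$, and the logarithm cannot be removed. The gain comes from randomizing the subspaces. Selecting equations at random, as in (1.4), does not provide it.

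The logarithm requires the many levels of Lemma 4.2. For this decay all the numbers $b_s$ are equal, so any single level gives a bound that does not grow with $q$.

The upper bounds apply to every discretization of the Radon transform that satisfies (2.1), with any partition of the views. The lower bounds concern the whole class with this decay. They are not statements about one fixed scanning geometry.

### 6.2. Image deblurring

A blurring operator with a square integrable kernel is Hilbert–Schmidt. The same holds for $q$ repeated measurements scaled by $q^{-1/2}$, which have the same singular values. By Theorem 3.1, deterministic subspaces of a dimension independent of $q$ then suffice for any prescribed projection error. Over the corresponding class, the saturation at $\mu=2$ remains.

## 7. Conclusion

We have determined the worst-case accuracy of methods that reduce each equation once and separately, as `RIGKT` and `RIAT` do. Within this class, local singular vectors are optimal among deterministic rules, and sampled local singular vectors are optimal among randomized rules, up to constant factors in the error and the rank. Neither choice uses the data. Adapting the subspaces to the local data, as Krylov methods do, thus gives no gain in worst-case order once there are two blocks.

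Three questions remain open. First, we do not know whether Theorem 4.1 holds without (R); for such rules we have only the bound of Theorem 4.2. Second, Algorithm 1 uses local singular vectors and an a priori parameter, and it would be useful to attain the same bounds with few matrix–vector products and an a posteriori rule. Third, our lower bounds do not cover methods that rebuild their subspaces from the current iterate.

## References

1. D. Bianchi, M. Donatelli, D. Furchì and L. Reichel, *The iterated Golub–Kahan–Tikhonov method*, arXiv:2507.12307.
2. H. W. Engl, M. Hanke and A. Neubauer, *Regularization of Inverse Problems*, Kluwer, 1996.
3. M. Ghashami, E. Liberty, J. M. Phillips and D. P. Woodruff, *Frequent Directions: simple and deterministic matrix sketching*, SIAM J. Comput. 45 (2016); arXiv:1501.01711.
4. M. Gromov and V. D. Milman, *A topological application of the isoperimetric inequality*, Amer. J. Math. 105 (1983).
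5. A. Hinrichs, D. Krieg, E. Novak, J. Prochno and M. Ullrich, *Random sections of ellipsoids and the power of random information*, Trans. Amer. Math. Soc. 374 (2021).
6. Z. Huang, X. Lin, W. Zhang and Y. Zhang, *Communication-efficient distributed covariance sketch, with application to distributed PCA*, J. Mach. Learn. Res. 22 (2021).
7. Q. Jin and X. Lu, *A fast nonstationary iterative method with convex penalty for inverse problems in Hilbert spaces*, Inverse Problems 30 (2014).
8. Y. Li and D. P. Woodruff, *Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings*, APPROX/RANDOM 2016; arXiv:2202.09797.
9. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
10. F. Natterer, *The Mathematics of Computerized Tomography*, SIAM, 2001.
11. R. Plato and G. Vainikko, *On the regularization of projection methods for solving ill-posed problems*, Numer. Math. 57 (1990).
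12. E. Price and Z. Xun, *Spectral guarantees for adversarial streaming PCA*, FOCS 2024; arXiv:2408.10332.
13. R. Ramlau and L. Reichel, *Error estimates for Arnoldi–Tikhonov regularization for ill-posed operator equations*, Inverse Problems 35 (2019).
14. M. E. Davison, *A singular value decomposition for the Radon transform in $n$-dimensional Euclidean space*, Numer. Funct. Anal. Optim. 3 (1981).
15. R. Verma, H. Bajpai and A. K. Giri, *Randomized Krylov-projected iterated Tikhonov regularization for large-scale ill-posed problems under a posteriori stopping rule*, arXiv:2607.24138.
16. Y. Yu, T. Wang and R. J. Samworth, *A useful variant of the Davis–Kahan theorem for statisticians*, Biometrika 102 (2015).
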